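# A Short Proof of the Natural Policy Gradient Bound for Latent MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, He, Tian, Wu and Du explain curriculum learning in online combinatorial optimization through a convergence theorem for natural policy gradient (NPG) on latent Markov decision processes (LMDPs). We give a self-contained proof of under a page, with no auxiliary lemmas, covering entropy regularization and both of their sampling schemes. It consists of one hybrid argument and two expansions in a single real variable. The published statement needs a correction: its step-size term lacks a factor of the horizon $H$. We prove the bound with this factor restored, and show by a one-state example that the printed bound is false and that a factor of order $H$ is necessary. The same proof gives the printed constant when different steps use orthogonal features, as in their analysis of the Best Choice Problem.

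## 1 Introduction

An algorithm for online combinatorial optimization acts without knowing which instance it faces. Zhou et al. (2023) model this as an LMDP and train log-linear policies by NPG. Their main result (Theorem 6, stated in full in their Appendix A.3) bounds the sub-optimality gap in terms of an excess risk, a transfer error and a relative condition number $\kappa$. A curriculum helps by making $\kappa$ small.

Their proof combines arguments of Agarwal et al. (2021) and Cayci et al. (2021), and we know of no shorter earlier route to the result. It uses a regularized performance difference lemma, a cited smoothness bound, a drift lemma and a lemma on the fitting error. This paper replaces that chain by a direct calculation.

**Main contributions.**

• **A short proof.** We score every episode with the regularized reward of the *current* policy, whichever policy acts. Handing control to the optimal policy one step at a time then gives the slope of the potential along the update, including the entropy term. The curvature along the update is a variance, so Taylor's formula gives the recursion. The statistical error comes from the sign of one coefficient of a scalar quadratic (Theorem 1).

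• **A necessary correction.** The published bound contains $\eta B^2G^2/2$, and in this form it is false (Theorem 2). We prove it with $\eta HB^2G^2/2$ in general, and with the published constant for features that are orthogonal across steps. Every other term of the full statement is unchanged.

## 2 Related Works

**The closest proofs.** The Kullback–Leibler potential and the split into transfer error and excess risk are taken from Agarwal et al. (2021, Section 6), whose regret lemma builds on Even-Dar et al. (2009). Cayci et al. (2021) showed that entropy regularization contracts the potential by $1-\eta\lambda$. Zhou et al. (2023) carried both arguments to the LMDPs of Kwon et al. (2021). We keep this outline, since the potential and the split appear in the statement itself. Our contribution is a shorter derivation, and we claim no new convergence mechanism.

**Ideas we borrow.** The performance difference identity is due to Kakade and Langford (2002). Proving it by switching policies in mid-episode is classical; see, for example, Ross and Bagnell (2014). Cen et al. (2022) read a regularized value as an ordinary value for the reward $r-\lambda\ln\pi$. Li et al. (2026) view the potential as a behavior cloning loss whose negative gradient is the mean score. Bounding the second derivative of a log-partition function as a variance is the textbook proof of Hoeffding's lemma. Our scalar quadratic is the usual proof of the Pythagorean inequality for convex sets.

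**Other analyses of NPG.** Yuan et al. (2023) and Alfano and Rebeschini (2022) treat log-linear NPG as mirror descent with geometrically increasing step sizes. Barua and Khodadadian (2026) analyze exact NPG over a finite horizon, and Nanda and Chen (2026) use Bellman operators. These works concern fully observed MDPs and prove bounds of a different form.

## 3 Problem Setup

We use the setting of Zhou et al. (2023), with a regularization coefficient $\lambda\ge0$ that is fixed and omitted from superscripts.

### 3.1 Latent Markov Decision Process

An LMDP consists of MDPs $\mathcal M_1,\dots,\mathcal M_M$ with a common state set $\mathcal S$, finite action set $\mathcal A$ and horizon $H$. Each has its own initial distribution, transitions and reward $r_m(s,a)\in[0,1]$. An episode draws a hidden index $m$ with probability $w_m$ and runs in $\mathcal M_m$. Policies map states to distributions over actions.

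**Log-linear policy.** Given features $\phi(s,a)\in\mathbb R^d$ with $\|\phi(s,a)\|_2\le B$, let
$$\ln\pi_\theta(a|s)=\theta^\top\phi(s,a)-\ln\sum_{b\in\mathcal A}e^{\theta^\top\phi(s,b)}. \tag{1}$$

**Value function, Q-function and advantage function.** Let $V^\pi_{m,k}(s)$ be the expected sum of $r_m-\lambda\ln\pi$ over $k$ steps of $\pi$ in $\mathcal M_m$, starting from $s$. Define $Q^\pi_{m,k}(s,a)$ in the same way with the first action set to $a$, and let $A^\pi_{m,k}=Q^\pi_{m,k}-V^\pi_{m,k}$. Write $V^\pi$ for the mean of $V^\pi_{m,H}(s_0)$ over $m$ and $s_0$. Let $\pi^\star$ maximize $V^\pi$, and put $V^\star=V^{\pi^\star}$.

### 3.2 Algorithm components

**Definition 1 (Episode sum).** For a family $v=(v_{m,h})$ of state-action distributions and a function $f(m,h,s,a)$, let
$$\langle f\rangle_v:=\sum_{m=1}^M w_m\sum_{h=0}^{H-1}\mathbb E_{(s,a)\sim v_{m,h}}\,f(m,h,s,a).$$
We drop the subscript when $v_{m,h}$ is the law of $(s_h,a_h)$ under $\pi^\star$ in $\mathcal M_m$. Thus $\langle f\rangle$ is the expected sum of $f$ along an episode of $\pi^\star$, and $\langle1\rangle=H$.

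**Definition 2 (Potential).** Let $\Phi(\pi):=\langle\ln(\pi^\star/\pi)\rangle$. This is an expected sum of Kullback–Leibler divergences, so $\Phi\ge0$.

## 4 Learning Procedure

Starting from a fixed $\theta_0$, NPG sets $\theta_{t+1}=\theta_t+\eta g_t$, where $g_t$ lies in the ball $\mathcal G=\{g:\|g\|_2\le G\}$. We abbreviate
$$\pi_t=\pi_{\theta_t},\qquad \psi_t=\nabla_\theta\ln\pi_\theta\big|_{\theta=\theta_t},\qquad A_t(m,h,s,a)=A^{\pi_t}_{m,H-h}(s,a),$$
and write $\Phi_t=\Phi(\pi_t)$ and $\Delta_t=V^\star-V^{\pi_t}$.

Iteration $t$ samples from a family $d^t$. This is generated either by $\pi_t$ itself, or by a fixed sampling policy followed by a uniform action. The algorithm draws $N$ independent samples for each step $h$ and estimates their advantages by rollouts. It then chooses $g_t\in\mathcal G$ to minimize the empirical version of
$$L_t(g):=\big\langle(A_t-g^\top\psi_t)^2\big\rangle_{d^t}.$$
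Let $g_t^\star$ minimize $L_t$ over $\mathcal G$, and put $\Sigma_t=\langle\psi_t\psi_t^\top\rangle_{d^t}$. As in the source, the analysis includes a final fit $g_T$.

## 5 Performance Analysis

We first state the bound and then show why its step-size term must depend on the horizon.

### 5.1 Natural Policy Gradient for Latent MDP

**Definition 3 (Error quantities).** Let $\kappa_t\in[0,\infty]$ be the least constant such that $\langle(x^\top\psi_t)^2\rangle\le\kappa_t\,x^\top\Sigma_tx$ for all $x$. With maxima over $0\le t\le T$ and expectations over $g_0,\dots,g_T$, define:

• (Excess risk) $\epsilon_{\rm stat}:=\max_t\mathbb E[L_t(g_t)-L_t(g_t^\star)]$;

• (Transfer error) $\epsilon_{\rm bias}:=\max_t\mathbb E\langle(A_t-g_t^{\star\top}\psi_t)^2\rangle$;

• (Relative condition number) $\kappa:=\max_t\mathbb E[\kappa_t]$;

• (Fitting error) $\mathrm{err}_t:=\langle A_t-g_t^\top\psi_t\rangle$.

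These are the quantities of Zhou et al. We add one constant, so that the corrected and the printed bounds share a proof.

**Definition 4 (Feature bound over an episode).** Let $\beta$ be any number such that $\langle\max_b(x^\top\phi(s,b))^2\rangle\le\beta\|x\|_2^2$ for all $x$. The choice $\beta=HB^2$ is always valid.

The proof of the following theorem is in Appendix A.

**Theorem 1.** *Let $\eta>0$ and $\rho:=1-\eta\lambda\ge0$, and put $Z:=1+\rho+\dots+\rho^T$. For any sampling families $d^t$ and any random $g_0,\dots,g_T\in\mathcal G$,*
$$\mathbb E\Big[\min_{0\le t\le T}\Delta_t\Big]\le\frac{\rho^{T+1}\Phi_0}{\eta Z}+\frac{\eta\beta G^2}{2}+\frac1Z\sum_{t=0}^T\rho^{T-t}\,\mathbb E[\mathrm{err}_t]. \tag{2}$$
*If $\kappa<\infty$, the right side of (2) is at most*
$$\frac{\rho^{T+1}\Phi_0}{\eta Z}+\frac{\eta\beta G^2}{2}+\sqrt{H\epsilon_{\rm bias}}+\sqrt{H\kappa\epsilon_{\rm stat}}. \tag{3}$$

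**Remark 1 (Relation to the published statement).**

① For $\lambda>0$, the first term equals the published
$$\frac{\lambda(1-\eta\lambda)^{T+1}\Phi_0}{1-(1-\eta\lambda)^{T+1}}.$$
The condition $\eta\lambda\le1$ is implicit in the source, whose proof averages with the weights $\rho^{T-t}$.

② For $\lambda=0$ we have $Z=T+1$, and the first term is at most the published $\Phi_0/(\eta T)$. The main text of the source divides its $T+1$ fitting errors by $T$. The correct divisor is $T+1$, as in the limit of its full statement (see the end of Appendix B).

③ Suppose there are mutually orthogonal subspaces $W_0,\dots,W_{H-1}$ such that $\phi(s,\cdot)\in W_h$ whenever $s$ can occur at step $h$. Writing $P_h$ for the projection onto $W_h$, every episode satisfies
$$\sum_h\max_b(x^\top\phi(s_h,b))^2\le B^2\sum_h\|P_hx\|_2^2\le B^2\|x\|_2^2.$$
So $\beta=B^2$ is valid, and Theorem 1 is *exactly* the printed full statement. This covers the one-hot features in the source's theorem on the Best Choice Problem, once the terminal state, which that analysis discards, is given zero features.

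④ For $\lambda=0$ and $\theta_0=0$ we have $\Phi_0\le H\ln|\mathcal A|$. Tuning $\eta$ bounds the first two terms by $HBG\sqrt{2\ln|\mathcal A|/(T+1)}$. Thus the rate in $T$ and the dependence on $\kappa$ survive the correction.

**Remark 2 (What is simpler).** The table lists what each part of the earlier proof becomes.

| Task | Earlier proof | Appendix A |
|---|---|---|
| Relate advantages to the gap | Regularized performance difference lemma, by the Bellman equation and iterated expectations | The definitions of $Q$ and $V$, for one fixed reward |
| Obtain the factor $1-\eta\lambda$ | Drift lemma that regroups log-ratio terms | Read off from the last hybrid |
| Control one update | Cited smoothness in $\mathbb R^d$ | One scalar second derivative |
| Use the excess risk | Gradient of the loss, first-order optimality, expansion of the cross term | The sign of one coefficient, which is never computed |

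### 5.2 The horizon factor is necessary

The source states the bound with $\beta=B^2$ for all features. Its Lyapunov drift lemma sums a per-step inequality over $H$ steps but counts the remainder only once. The next theorem, proved in Appendix B, shows that no other argument can recover that constant.

**Theorem 2.** *There are a one-state MDP, one-dimensional features and parameters $\theta_0,\eta,G$ with the following property. For every $H\ge10$ and $T\ge1$, on-policy NPG with $\lambda=0$ and sufficiently large $N$ satisfies*
$$\mathbb E\Big[\min_{0\le t\le T}\Delta_t\Big]>\frac{\Phi_0}{\eta T}+\frac{\eta B^2G^2}{2}+\max\Big\{\frac1T\sum_{t=0}^T\mathbb E[\mathrm{err}_t],\ \sqrt{H\epsilon_{\rm bias}}+\sqrt{H\kappa\epsilon_{\rm stat}}\Big\}.$$
*With $\beta=B^2$, the bounds (2) and (3) also fail for every sufficiently small $\lambda>0$ once $N$ is large. For either bound to hold on this instance at $\lambda=0$ for all $T$ and $N$, one needs $\beta\ge HB^2/4$.*

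## 6 Conclusion

The NPG bound for LMDPs follows from the slope and curvature of the potential along one update, together with one inequality for a scalar quadratic. In general the curvature accumulates over the episode, which costs an unavoidable factor of order $H$. This factor does not affect the term containing $\kappa$, on which Zhou et al. base their account of curriculum learning.

## A Proof of the Main Theorem

Fix a realization of $g_0,\dots,g_T$ and an index $t$.

**The hybrid argument.** Score episodes with the reward $r_m-\lambda\ln\pi_t$. Let $U_h$ be the expected score when $\pi^\star$ chooses the first $h$ actions and $\pi_t$ chooses the rest. Then
$$U_0=V^{\pi_t},\qquad U_H=\langle r_m-\lambda\ln\pi_t\rangle=V^\star+\lambda\Phi_t.$$
Hybrids $h$ and $h+1$ agree until $s_h$ is reached. From there, the first earns $V^{\pi_t}_{m,H-h}(s_h)$ in expectation, and the second earns $Q^{\pi_t}_{m,H-h}(s_h,a_h)$ with $a_h\sim\pi^\star(\cdot|s_h)$. Summing the differences over $h$ gives
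$$\langle A_t\rangle=U_H-U_0=\Delta_t+\lambda\Phi_t. \tag{4}$$

**The first inequality.** Let $F(u)=\Phi(\pi_{\theta_t+ug_t})$. Differentiating (1) and using (4),
$$F'(0)=-\langle g_t^\top\psi_t\rangle=\mathrm{err}_t-\Delta_t-\lambda\Phi_t,$$
$$F''(u)=\Big\langle\operatorname{Var}_{b\sim\pi_{\theta_t+ug_t}(\cdot|s)}\big(g_t^\top\phi(s,b)\big)\Big\rangle\le\beta G^2.$$
Taylor's formula therefore gives
$$\Phi_{t+1}=F(\eta)\le\rho\,\Phi_t+\eta\big(\mathrm{err}_t-\Delta_t+\eta\beta G^2/2\big).$$
Since $\rho\ge0$, we may iterate:
$$0\le\Phi_{T+1}\le\rho^{T+1}\Phi_0+\eta\sum_{t=0}^T\rho^{T-t}\big(\mathrm{err}_t-\Delta_t+\eta\beta G^2/2\big).$$
Replace each $\Delta_t$ by the smallest one, divide by $\eta Z$ and take expectations. This is (2).

**The second inequality.** Put $x=g_t-g_t^\star$ and $e_t=L_t(g_t)-L_t(g_t^\star)$. For some number $\alpha$,
$$L_t(g_t^\star+ux)-L_t(g_t^\star)=\alpha u+u^2\,x^\top\Sigma_tx.$$
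This is nonnegative for $u\in[0,1]$, because $g_t^\star+ux\in\mathcal G$. Hence $\alpha\ge0$, and $u=1$ gives $x^\top\Sigma_tx\le e_t$. The Cauchy–Schwarz inequality $|\langle f\rangle|\le\sqrt{H\langle f^2\rangle}$ now yields
$$\mathrm{err}_t=\langle A_t-g_t^{\star\top}\psi_t\rangle-\langle x^\top\psi_t\rangle\le\sqrt{H\big\langle(A_t-g_t^{\star\top}\psi_t)^2\big\rangle}+\sqrt{H\kappa_te_t}.$$
Applying $\mathbb E\sqrt{XY}\le\sqrt{\mathbb EX\,\mathbb EY}$ to both terms gives $\mathbb E[\mathrm{err}_t]\le\sqrt{H\epsilon_{\rm bias}}+\sqrt{H\kappa\epsilon_{\rm stat}}$. The weights $\rho^{T-t}/Z$ sum to one, so (3) follows. ∎

## B Proof of Theorem 2

The idea is to make NPG jump back and forth between two equally bad policies while fitting the advantage of the optimal action exactly.

**The instance.** Take $M=1$, a single state, and
$$\mathcal A=\{-2,-1,0,1,2\},\qquad\phi(a)=a,\qquad r(a)=1-a^2/4,\qquad\theta_0=\ln5.$$
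Then $B=2$, and for $\lambda=0$ the optimal policy always plays $0$. The initial policy is $\pi_0=(1,5,25,125,625)/781$, with moments $\mu_k=\mathbb E_{\pi_0}[a^k]$ given by
$$(\mu_1,\mu_2,\mu_3)=(1368,\ 2634,\ 5112)/781.$$
Set $G=\mu_2/(4\mu_1)=439/912$ and $\eta=2\ln5/G$.

**Exact updates.** At every step of the episode, $A_0(a)=(\mu_2-a^2)/4$ and $\psi_0(a)=a-\mu_1$. The unconstrained minimizer of $L_0$ is
$$-\frac{\mu_3-\mu_1\mu_2}{4(\mu_2-\mu_1^2)}=-\frac{3243}{6191}<-\frac12<-G. \tag{5}$$
So $g_0^\star=-G$, which leads to $\theta_1=-\ln5$. By the symmetry $a\mapsto-a$, exact updates alternate between $\ln5$ and $-\ln5$.

On this cycle,
$$g_t^\star\psi_t(0)=G\mu_1=\mu_2/4=A_t(0).$$
Hence the fitting error and the transfer error vanish, as does the excess risk. The remaining quantities are
$$\Delta_t=\frac{H\mu_2}{4}>0.84H,\qquad\frac{\Phi_0}{\eta}=\frac{H\ln(781/25)}{\eta}<0.52H,\qquad\frac{\eta B^2G^2}{2}=4G\ln5<3.1.$$
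For $H\ge10$ and $T\ge1$ we have $0.84H>0.52H/T+3.1$. This is the claimed inequality for exact updates.

**Sampled updates.** Fix $H$ and $T$. The source's advantage estimates are bounded and unbiased, and (5) is strict. By the law of large numbers and a union bound, the probability that $g_t=g_t^\star$ for all $t\le T$ tends to $1$ as $N\to\infty$.

On every outcome, $|\theta_t|\le\ln5+T\eta G$. On this compact interval $\Sigma_t=H\operatorname{Var}_{\pi_t}(a)$ is bounded away from zero. So $\kappa_t$, $\Delta_t$, $\mathrm{err}_t$ and all the losses are bounded uniformly in $N$. Every expectation in the theorem thus converges to its value on the cycle, and the strict inequality holds for large $N$.

Letting $N\to\infty$ and then $T\to\infty$ in (2) or (3) forces $0.84H\le3.1\,\beta/B^2$. Hence $\beta\ge HB^2/4$.

**Regularization.** For $\lambda>0$, the advantage gains the term $-\lambda\theta_t\psi_t$. The unconstrained minimizer moves by $-\lambda\theta_t$, which is further outside $\mathcal G$, so the cycle is unchanged. Choose the clipping level for $\ln(1/\pi_t)$ in the source's sampler to be at least $\ln781$. Its estimates are then unbiased on the cycle, and the limit $N\to\infty$ works as before.

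As $\lambda\to0$, the optimal policy $\pi^\star(a)\propto e^{r(a)/\lambda}$ tends to the point mass at $0$. All quantities on the cycle therefore tend to their values at $\lambda=0$, and the violation persists for small $\lambda$. ∎

Finally, the same MDP justifies Remark 1②. With $\lambda=0$ and $G=0$, we have $\epsilon_{\rm stat}=0$, $\kappa<\infty$ and $\mathrm{err}_t=H\mu_2/4=\sqrt{H\epsilon_{\rm bias}}$ for every $t$. Hence $\frac1T\sum_{t=0}^T\mathrm{err}_t$ exceeds $\sqrt{H\epsilon_{\rm bias}}+\sqrt{H\kappa\epsilon_{\rm stat}}$, so the divisor $T+1$ cannot be replaced by $T$.
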